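# A Short Convergence Proof for the Subgradient Projection Method with Outer Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Sugishita and Anjos for the subgradient projection method with closed convex outer approximations. The theorem concerns a solvable convex problem with bounded subgradients and a global error bound. It states that the iterates converge to an optimal solution if the positive step sizes are square-summable but not summable. We show that each iteration satisfies the basic inequality of the unconstrained subgradient method for an exact penalty function, with the error term doubled. Feasibility therefore needs no analysis of its own. The same proof applies when the error bound is replaced by the existence of a Lagrange multiplier.

**Keywords:** Subgradient Projection Method, Outer Approximation, Exact Penalty, Semidefinite Programming

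## 1 Introduction

In semidefinite programming (SDP) and many other convex problems, projecting onto the feasible set at every iteration is too costly. A cheap substitute is the subgradient projection of Polyak [12], which uses one linearisation of the constraint. Nedić [8] and Neto and de Pierro [10] alternate it with subgradient steps on the objective. Sugishita and Anjos [13] add projections onto outer approximations of the feasible set. Their main theorem [13, Proposition 2] asserts that the iterates converge to an optimal solution, given bounded subgradients, a global error bound and suitable diminishing step sizes.

The difficulty is that an infeasible iterate can have an objective value below the optimum. The usual remedy is to estimate optimality and feasibility separately. Sugishita and Anjos [13], following Nedić [8], track the objective along the projections of the iterates onto the feasible set, and then show that the iterates approach these projections. Wang and Bertsekas [14] prove a coupled convergence theorem for the two processes. Nedić and Necoara [9], Necoara and Singh [7], Hutchinson and Alizadeh [6] and Chakraborty and Nedić [3] derive rates for related methods from a contraction estimate for the distance to the feasible set.

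This paper replaces the two estimates with one inequality for a penalty function. Each projection lowers the squared distance to every feasible point by at least the square of its own length. The same lengths, together with the step size, bound the constraint violation. The decrease therefore pays for any fixed multiple of the violation, up to an error quadratic in the step size. After that, the argument for the unconstrained subgradient method applies unchanged.

The ingredients are known. Exact penalisation of a Lipschitz objective is classical [4], and Bertsekas [2] uses it to connect constraint projections with incremental proximal methods. Pang [11, proof of Theorem 3.5] bounds infeasibility by the lengths of successive projections when analysing a switching method. The final limit argument is the standard quasi-Fejér one, as in Correa and Lemaréchal [5]. Our contribution is the penalty inequality for this algorithm and the resulting proof, which invokes no result of these papers.

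Section 2.1 recalls the algorithm, and Section 2.2 states the theorem and the key inequality. Section 2.3 compares the proof with earlier ones, and Section 2.4 records its consequences for SDP. Conclusions are drawn in Section 3. The complete proof is Appendix A.

## 2 Existing and Proposed Approaches

### 2.1 Subgradient Projection Methods with Outer Approximations

The problem of interest is

$$
\min_{x\in\mathbb{R}^n} f(x) \quad \text{s.t.} \quad g(x)\le 0. \tag{1}
$$

Write $F$ for its feasible set, $f^*$ for its optimal value, $[a]^+=\max\{a,0\}$, and $\Pi_Z$ for the Euclidean projection onto $Z$. An *outer approximation* is a closed convex set containing $F$.

From any $x^{(0)}\in\mathbb{R}^n$, the algorithm of [13] computes

$$
\begin{aligned}
y^{(k)}&=\Pi_{P^{(k)}}\big(x^{(k)}-\alpha^{(k)}t^{(k)}\big),\\
x^{(k+1)}&=\Pi_{Q^{(k)}}\Big(y^{(k)}-\frac{[g(y^{(k)})]^+}{\|d^{(k)}\|^2}\,d^{(k)}\Big),\qquad k\ge0.
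\end{aligned} \tag{2}
$$

Here $\alpha^{(k)}>0$ and $t^{(k)}\in\partial f(x^{(k)})$. If $g(y^{(k)})>0$, then $d^{(k)}\in\partial g(y^{(k)})$, and this vector is nonzero whenever $F\neq\emptyset$. Otherwise $d^{(k)}$ is any nonzero vector. The outer approximations $P^{(k)}$ and $Q^{(k)}$ are arbitrary. They may depend on the history of the run, and they need not be nested or contain the current iterate.

### 2.2 Convergence Analysis

The hypotheses and the theorem are those of [13].

**Assumption 1.** *Problem (1) has the following properties.*

1. *The functions $f,g:\mathbb{R}^n\to\mathbb{R}$ are convex.*
2. *Every subgradient of $f$ has norm at most $C_f$, and every subgradient of $g$ has norm at most $C_g$.*
3. *For some $c>0$, the global error bound holds:*
$$
\operatorname{dist}(x,F)\le c\,[g(x)]^+\qquad\text{for all }x\in\mathbb{R}^n. \tag{3}
$$
4. *An optimal solution exists.*

**Proposition 2.** *Under Assumption 1, let the positive step sizes in (2) obey*

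$$
\sum_{k=0}^\infty\alpha^{(k)}=\infty,\qquad\sum_{k=0}^\infty(\alpha^{(k)})^2<\infty. \tag{4}
$$

*Then the whole sequence $\{x^{(k)}\}$ converges, and its limit solves (1).*

The proof, in Appendix A, rests on one estimate. Take any $\rho\ge0$, and set $\phi=f+\rho[g]^+$ and $L=C_f+\rho C_g$. Then, for all $z\in F$,

$$
\|x^{(k+1)}-z\|^2\le\|x^{(k)}-z\|^2-2\alpha^{(k)}\big(\phi(x^{(k)})-\phi(z)\big)+2L^2(\alpha^{(k)})^2. \tag{5}
$$

Apart from the factor 2 in the last term, this is the textbook inequality for an unconstrained subgradient step on the $L$-Lipschitz function $\phi$ [1]. Since $\rho$ does not occur in the algorithm, we are free to take it so large that the minimisers of $\phi$ are the solutions of (1).

### 2.3 Comparison with Existing Proofs

Several of the analyses cited above treat random or online problems, which accounts for part of their length. The following steps remain even for one deterministic constraint, and inequality (5) removes them.

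* **An auxiliary feasible sequence.** The recursions in [9, 13] involve $f(\Pi_F(x^{(k)}))$. Inequality (5) involves only the iterates.
* **A separate feasibility argument.** The proof in [13] sums one series for the objective and another for the violation. It then transfers a cluster point from the auxiliary sequence to the iterates. Here there is one series and one sequence.
* **A contraction estimate.** The analyses in [3, 6, 7, 9] use an error bound to show that the feasibility step contracts the distance to the feasible set. Inequality (5) holds without an error bound, and (3) is used only to choose $\rho$.

The new proof also avoids a step of [13] that is not valid for all outer approximations. The proof of [13, Lemma 5] uses $\|y^{(k)}-x^{(k)}\|\le C_f\alpha^{(k)}$. This is true if $x^{(k)}\in P^{(k)}$, but the sets in [13, (14)–(16)] are built to exclude an infeasible $x^{(k)}$. For example, take $f(x)=x$, $g(x)=-x$, $x^{(0)}=-1$, $P^{(0)}=[0,\infty)$ and $\alpha^{(0)}=1/2$. Then $|y^{(0)}-x^{(0)}|=1$, whereas $C_f\alpha^{(0)}=1/2$ for $C_f=1$. Appendix A shows that the theorem is nevertheless correct as stated.

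### 2.4 Applications to SDP

The proof uses the error bound only to obtain a constant $\mu\ge0$ such that

$$
f(x)+\mu[g(x)]^+\ge f^*\qquad\text{for all }x\in\mathbb{R}^n. \tag{6}
$$

Any Lagrange multiplier of (1) has this property. We thus obtain the following by-product, proved in Appendix B.

**Corollary 3.** *Assume (6) and items 1, 2 and 4 of Assumption 1.*

1. *If the step sizes obey (4), then $\{x^{(k)}\}$ converges to a solution of (1).*
2. *For any positive step sizes, any solution $x^*$ and any $K\ge1$, put $L=C_f+(\mu+1)C_g$ and*
$$
\hat x=\frac{\sum_{k<K}\alpha^{(k)}x^{(k)}}{\sum_{k<K}\alpha^{(k)}},\qquad
\varepsilon=\frac{\|x^{(0)}-x^*\|^2+2L^2\sum_{k<K}(\alpha^{(k)})^2}{2\sum_{k<K}\alpha^{(k)}}.
$$
*Then $g(\hat x)\le\varepsilon$ and $-\mu\varepsilon\le f(\hat x)-f^*\le\varepsilon$.*

With $K$ steps of size $1/\sqrt K$, the second part gives $\varepsilon=O(1/\sqrt K)$. For the averaged iterate, this is a non-asymptotic rate of the kind asked for in [13, Section 4]. The same order is known for the method without varying outer approximations under an error bound [8].

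Now let (1) be the SDP problem

$$
\min_{x\in\mathbb{R}^n} b^Tx\quad\text{s.t.}\quad S(x):=\sum_{i=1}^nA_ix_i-C\succeq0, \tag{7}
$$

with symmetric matrices $A_i$ and $C$, and with $g(x)=-\lambda_{\min}(S(x))$. Both $f$ and $g$ are convex and globally Lipschitz. Suppose that (7) has a solution and that its dual attains the same value. That is, some $X\succeq0$ satisfies $\operatorname{tr}(A_iX)=b_i$ for all $i$ and $\operatorname{tr}(CX)=f^*$. Then

$$
b^Tx-f^*=\operatorname{tr}(S(x)X)\ge-\operatorname{tr}(X)\,[g(x)]^+.
$$

Hence Corollary 3 applies with $\mu=\operatorname{tr}(X)$, and no error bound has to be verified.

## 3 Conclusions

Under Assumption 1, algorithm (2) can be analysed like an unconstrained subgradient method for an exact penalty function. This reduces its convergence theorem to one inequality and one monotone quantity, for arbitrary closed convex outer approximations. The convergence statement still requires (4), so it does not extend to the adaptive step size rule used in the experiments of [13].

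## Appendix A Proof of Proposition 2

We use two textbook facts [1]. First, by the subgradient inequality, Assumption 1.2 makes $f$ and $g$ Lipschitz with constants $C_f$ and $C_g$. Second, if $Z$ is closed and convex, $z\in Z$ and $v\in\mathbb{R}^n$, then

$$
\|\Pi_Z(v)-z\|^2\le\|v-z\|^2-\|v-\Pi_Z(v)\|^2. \tag{A1}
$$

This is the optimality condition $(v-\Pi_Z(v))^T(z-\Pi_Z(v))\le0$ written in terms of squares.

**Lemma 4.** *Under items 1 and 2 of Assumption 1, inequality (5) holds for all $\rho\ge0$, $z\in F$ and $k\ge0$.*

*Proof.* Drop the index $k$ and write the iteration as

$$
u=x-\alpha t,\qquad y=\Pi_P(u),\qquad w=y-\frac{[g(y)]^+}{\|d\|^2}d,\qquad x'=\Pi_Q(w).
$$

Let $r=\|u-y\|$ and $s=\|y-w\|$. If $g(y)>0$, then $g(y)=\|d\|s\le C_gs$, and $w$ is the projection of $y$ onto the half-space $\{v:g(y)+d^T(v-y)\le0\}$, which contains $F$ by convexity. Otherwise $w=y$ and $[g(y)]^+=s=0$.

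In both cases, applying (A1) to each projection and then the subgradient inequality for $f$ gives

$$
\begin{aligned}
\|x'-z\|^2+r^2+s^2&\le\|u-z\|^2\\
&\le\|x-z\|^2-2\alpha\big(f(x)-f(z)\big)+C_f^2\alpha^2.
\end{aligned} \tag{A2}
$$

The same two lengths bound the violation:

$$
[g(x)]^+\le[g(y)]^++C_g\|x-y\|\le C_g(s+r+C_f\alpha).
$$

Multiply by $2\alpha\rho$, put $M=\rho C_g$, and use $2ab\le a^2+b^2$ on the terms $2(M\alpha)r$ and $2(M\alpha)s$:

$$
2\alpha\rho[g(x)]^+\le r^2+s^2+(2M^2+2MC_f)\alpha^2. \tag{A3}
$$

Adding (A2) and (A3) cancels $r^2+s^2$. This yields (5), because $\phi(z)=f(z)$ and $C_f^2+2MC_f+2M^2\le2L^2$. □

*Proof of Proposition 2.* Put $\mu=cC_f$. For every $x$, the error bound gives

$$
f^*\le f(\Pi_F(x))\le f(x)+C_f\operatorname{dist}(x,F)\le f(x)+\mu[g(x)]^+. \tag{A4}
$$

Take $\rho=\mu+1$ and $h=\phi-f^*$. Then $h$ is continuous and $h\ge[g]^+\ge0$. In particular, a zero of $h$ is feasible and has objective value $f^*$, so it solves (1).

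Define

$$
E_k(z)=\|x^{(k)}-z\|^2+2L^2\sum_{i\ge k}(\alpha^{(i)})^2,
$$

which is finite by (4). For every solution $z$ of (1), Lemma 4 reads

$$
E_{k+1}(z)+2\alpha^{(k)}h(x^{(k)})\le E_k(z). \tag{A5}
$$

A solution exists, so $\{x^{(k)}\}$ is bounded and $\sum_k\alpha^{(k)}h(x^{(k)})<\infty$. As $\sum_k\alpha^{(k)}=\infty$, we get $\liminf_k h(x^{(k)})=0$. Some subsequence therefore converges to a zero $\bar x$ of $h$, which is a solution.

By (A5), $E_k(\bar x)$ is nonincreasing. It tends to $0$ along that subsequence, and hence along the whole sequence. Thus $x^{(k)}\to\bar x$. □

## Appendix B Proof of Corollary 3

For the first part, repeat the proof of Proposition 2 with (6) in place of (A4).

For the second part, take the same $\rho$ and $h$, and sum (5) over $k<K$ with $z=x^*$. Since $h$ is convex,

$$
h(\hat x)\le\frac{\sum_{k<K}\alpha^{(k)}h(x^{(k)})}{\sum_{k<K}\alpha^{(k)}}\le\varepsilon.
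$$

The two upper bounds follow from $[g]^+\le h$ and $f-f^*\le h$. Finally, (6) gives $f(\hat x)-f^*\ge-\mu[g(\hat x)]^+\ge-\mu\varepsilon$. □
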